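# A sharp limit to the order invariance of fiducial distributions in smooth exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a continuous natural exponential family, each linear function of the natural parameter has an exact fiducial distribution, obtained by placing it first in the importance ordering. We ask how well one joint distribution can reproduce all of them. Take a regular non-normal family on $\mathbb R^d$, $d\ge2$, with a bounded density. For almost every parameter value, the smallest attainable Kolmogorov error has exact order $(n\log n)^{-1/2}$, while every step-by-step fiducial distribution has an error of order at least $n^{-1/2}$. If, moreover, the characteristic function decays polynomially, then for large $n$ one distribution on $\mathbb R^d$ reproduces *exactly* all the confidence limits whose tail probabilities exceed $C(n\log n)^{-1/2}$. No distribution does so when $C$ is replaced by a small enough constant.

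**Keywords:** confidence distribution, importance ordering, lower bound, matching prior, natural exponential family, Radon transform.

## 1 Introduction

Fiducial and confidence distributions express uncertainty about a parameter through a probability distribution, without using a prior. For a real parameter the theory is well settled, see Schweder and Hjort (2016) and Hannig et al. (2016). For a vector parameter, a distribution built for one function of the parameter may perform poorly for another.

A *confidence distribution* (CD) for a real parameter $\psi$ is a data-dependent distribution function whose value at the true $\psi$ is uniform on $(0,1)$. If a continuous statistic $T$ is stochastically increasing in $\psi$, the *fiducial distribution* (FD) of Fisher (1930), $\psi\mapsto\Pr_\psi(T>t)$, is a CD. Veronese and Melilli (2016a) define a joint FD by applying this formula step by step to conditional distributions. The result depends on an importance ordering of the parameters, and the marginal of the most important one is an exact CD.

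Veronese and Melilli (2016b) give approximations with error $O(n^{-1})$ for a real parameter. For a natural exponential family (NEF) on $\mathbb R^d$ with a bounded density, their Theorem 2 states that the joint FD is asymptotically normal and asymptotically free of the ordering. This class of models is closed under invertible linear maps, so any linear function of the natural parameter may be placed first. Thus, to first order, a single distribution has the exact FDs of all linear functions as its marginals. In this paper we determine how far that statement can be improved when the single distribution may be chosen in any way whatever.

It is known that a joint distribution can fail for nonlinear functions (Stein, 1959; Fraser, 2011; Balch et al., 2019). Linear functions are usually regarded as the safe case, see Martin (2025), and Singh et al. (2007) base a definition of multivariate CD on them. Bernstein–von Mises theorems, such as that of Borgert and Hannig (2024), give first order agreement. At second order, the equations for a prior to be matching for several functions may have no common solution (Datta, 1996; Datta and Mukerjee, 2004), and Fraser et al. (2016) argue that the prior must be tailored to the function of interest. These second order results concern posteriors. To our knowledge, the accuracy attainable by an arbitrary distribution has not been determined.

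In Section 2.1 we expand the exact FDs and introduce an index of skewness, which is positive almost everywhere for a regular non-normal family with a bounded density. In Section 2.2 we show that, where the index is positive, every joint distribution has an error of order at least $(n\log n)^{-1/2}$, and the usual ones an error of order at least $n^{-1/2}$. In Section 3 we construct an order-invariant distribution which attains the smaller rate. When the characteristic function decays polynomially, it has no error at all outside tails of probability $O((n\log n)^{-1/2})$. All proofs are in the Appendix.

## 2 Fiducial distributions of linear parameters: the lower bound

### 2.1 An expansion uniform over the linear parameters

Let $X_1,\dots,X_n$ be an i.i.d. sample from the NEF
$$P_\theta(dx)=\exp\{\theta\cdot x-M(\theta)\}\,\nu(dx)$$
on $\mathbb R^d$, with $d\ge2$ fixed. The family is assumed *regular*, that is, $\Theta=\{M<\infty\}$ is open. Write $V(\theta)=M''(\theta)$, and let $\varphi_\theta$ be the characteristic function of $P_\theta$. We use two conditions.

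**(C1)** For some $\theta^0\in\Theta$, some convolution power of $P_{\theta^0}$ has a bounded density.

**(C2)** For some $\theta^0\in\Theta$ and $\delta>0$, $|\varphi_{\theta^0}(\xi)|=O(|\xi|^{-\delta})$ as $|\xi|\to\infty$.

Condition (C1) follows from (C2), and also from the bounded density assumption of Veronese and Melilli (2016b). Under (C1), $\nu^{*n}$ has a continuous density $f_n$ for large $n$.

Let $s$ be the observed value of $S=\sum X_i$, and let $\hat\theta$ be the maximum likelihood estimate, so that $s=n\nabla M(\hat\theta)$. For $\psi=a\cdot\theta$, $a\ne0$, conditioning on the statistic sufficient for the nuisance parameter confines $S$ to the line $\{s+ra:r\in\mathbb R\}$. Hence every ordering which puts $\psi$ first gives it the FD
$$H_a(\psi)=\frac{\int_0^\infty e^{\psi r}f_n(s+ra)\,dr}{\int_{-\infty}^\infty e^{\psi r}f_n(s+ra)\,dr}.\tag{1}$$
The ratio is read as 1 or 0 if the integral over the positive or the negative half-line, respectively, diverges. The function $H_a$ is nondecreasing and is an exact CD. It is the p-value function of the uniformly most powerful unbiased one-sided tests, and the optimal CD for $\psi$, see Lehmann and Romano (2005, Sec. 4.4) and Schweder and Hjort (2016, Ch. 5).

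Unless otherwise stated, our results concern a given value of $s$. They hold for large $n$, uniformly for $\hat\theta$ in an arbitrary compact set $K\subset\Theta$. We put
$$\varepsilon=n^{-1/2},\qquad \omega_n=(n\log n)^{-1/2},$$
and write $O^*(n^{-1})$ for a quantity bounded by $Cn^{-1}(\log n)^C$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\phi_d$ is the standard normal density on $\mathbb R^d$.

Choose $L$ with $LV(\hat\theta)L^T=I$, and standardize the parameter as $z=\sqrt n\,L^{-T}(\theta-\hat\theta)$. For a unit vector $u$, let $H(u,t)$ be the FD (1) of $u\cdot z$, evaluated at $t$. With $W=L(X_1-\nabla M(\hat\theta))$, define
$$\kappa(u)=E_{\hat\theta}(u\cdot W)^3,\qquad \tau=E_{\hat\theta}(|W|^2W).$$

**Proposition 1.** *Under (C1), $H$ is continuous on $\{|u|=1,\ |t|\le\log n\}$, and uniformly on this set*
$$H(u,t)=\Phi(t)+\varepsilon\phi(t)\left[\frac{t^2+2}{6}\,\kappa(u)-\frac{\tau\cdot u}{2}\right]+\rho(u,t),\qquad \rho=O^*(n^{-1}).\tag{2}$$
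*Under (C2), the derivatives of $\rho$ in $(u,t)$ of any fixed order are also $O^*(n^{-1})$.*

Expansions of this type are classical (Barndorff-Nielsen and Cox, 1979; Skovgaard, 1987). We give a proof because we need derivatives with respect to the direction $u$. For $d=1$, the explicit terms of (2) are those of Veronese and Melilli (2016b, Theorem 1) for a natural parameter.

The obstruction to combining the FDs (2) is measured by
$$\gamma=\gamma(\hat\theta)=\max\left\{\tfrac13\left|\kappa(u_1)+\kappa(u_2)+\kappa(u_3)\right|:\ |u_j|=1,\ u_1+u_2+u_3=0\right\}.\tag{3}$$
This is the largest average skewness of three standardized linear statistics which add up to zero. It does not depend on the choice of $L$ and is continuous on $\Theta$. For $d=2$ it is the amplitude of the third harmonic of $x\mapsto\kappa(\cos x,\sin x)$.

**Proposition 2.** *Under (C1), either the family is normal with known covariance matrix, or $\gamma(\theta)>0$ for Lebesgue almost every $\theta\in\Theta$.*

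The first part of the proof is the computation behind the Pick–Berwald characterization of quadrics, see Nomizu and Sasaki (1994). In the normal case, $\mathrm N(\hat\theta,V^{-1}/n)$ has all the FDs (1) as marginals.

### 2.2 A bound based on three parameters

We measure the compatibility of the FDs (1) in two ways. The first is the smallest Kolmogorov error
$$D_n=\inf_Q\ \sup_{a\neq0,\ \psi}\ \big|Q\{\theta:a\cdot\theta\le\psi\}-H_a(\psi)\big|,$$
where $Q$ ranges over all probability distributions on $\mathbb R^d$. For the second, call $Q$ *exact at level* $\alpha$ if
$$Q\{\theta:a\cdot\theta\le\psi\}=H_a(\psi)\quad\text{for all } a\ne0 \text{ and }\psi\text{ with }\ \alpha\le H_a(\psi)\le1-\alpha .$$
Let $\alpha_n$ be the infimum of the levels $\alpha\in(0,1/2)$ at which some $Q$ is exact, with $\alpha_n=1/2$ if there is none. Both quantities are computed for each $s$. The following bounds therefore apply to every way of constructing $Q$ from the data, including randomized ones.

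**Theorem 1.** *Under (C1),*
$$D_n\ge\Big(\frac\gamma6-o(1)\Big)\omega_n,\qquad \alpha_n\ge\Big(\frac\gamma2-o(1)\Big)\omega_n .$$
*Both bounds remain true if $Q$ is compared with (1) for only three suitably chosen linear parameters.*

The reason is that three parameters with sum zero must have means with sum zero, whereas the means given by (2) miss this by a multiple of $\gamma\varepsilon$. The discrepancy can be repaired by moving a mass of order $\varepsilon/R$ over a distance of order $R$. Normal tails contain that much mass only up to $R\approx\sqrt{\log n}$.

The familiar distributions do not make such a repair, and their error is already visible at ordinary confidence levels.

**Proposition 3.** *Assume (C1). Suppose that a density $h_n$ of $z$ satisfies*
$$\int|h_n-\phi_d(1+\varepsilon P_n)|\,dz=o(\varepsilon),\tag{4}$$
*where the $P_n$ are polynomials of degree at most $k$ with $\int\phi_dP_n=0$. For each nonempty bounded open interval $J$ there is $c=c(k,J)>0$ such that*
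$$\sup_{|u|=1,\ t\in J}\Big|\int_{u\cdot z\le t}h_n\,dz-H(u,t)\Big|\ge(c\gamma-o(1))\,n^{-1/2}.$$
*The step-by-step FD satisfies (4), with $k=3$, for every ordered system of linear coordinates of $\theta$.*

The normal approximation also satisfies (4). Posteriors from smooth priors have expansions of the same form, see Datta and Mukerjee (2004, Ch. 2).

*Example 1* (Two exponential samples). Let $X_i$ have two independent exponential components, so that $-\theta_1$ and $-\theta_2$ are the rates. Condition (C2) holds. Both orderings of $(\theta_1,\theta_2)$ give the same FD, under which the rates are independent gamma variables. However,
$$\kappa(\cos x,\sin x)=2(\cos^3x+\sin^3x)=\tfrac32(\cos x+\sin x)+\tfrac12(\cos3x-\sin3x),$$
so $\gamma=1/\sqrt2$ everywhere. By Theorem 1, for large $n$ no distribution reproduces the exact FDs of all linear combinations of the rates. ⋄

*Example 2* (Normal model with unknown mean and variance). Let $X_i=(U_i,U_i^2)$ with $U_i\sim\mathrm N(\mu,\sigma^2)$. At $(\mu,\sigma)=(0,1)$,
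$$|\varphi(\xi)|=(1+4\xi_2^2)^{-1/4}\exp\{-\xi_1^2/(2+8\xi_2^2)\},$$
so (C2) holds with $\delta=1/2$. The sets $\{\mu\le m\}$ and $\{\sigma\le v\}$ are cut from $\Theta$ by half-planes, and for them (1) gives the Student and chi-square p-values. Fisher's joint FD reproduces both. With $U$ standard normal and $W=(U,(U^2-1)/\sqrt2)$, we find
$$\kappa(\cos x,\sin x)=\tfrac{\sqrt2}{4}(9\sin x+\sin3x).$$
By location-scale invariance, $\gamma=\sqrt2/4$ everywhere. Thus for large $n$ no distribution extends this agreement to all half-planes. ⋄

## 3 Fiducial distributions of linear parameters: a distribution attaining the bound

The marginals of a density form its Radon transform. The transforms of rapidly decreasing functions obey moment conditions (Helgason, 1999), and the terms in (2) violate the condition on first moments when $\gamma>0$. They can still be inverted, as in Solmon (1987), but the inverse has tails of order $\varepsilon|z|^{-d-1}$ and takes both signs.

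We restore positivity by adding a function which is positive far from the origin and integrates to zero over every half-space whose boundary meets a large ball. Functions invisible to such hyperplanes are familiar from the interior problem of tomography (Natterer, 1986, Ch. VI). Here the negative part must be small enough to be absorbed by the normal density, and this fixes the radius of the ball.

**Theorem 2.** *There is a constant $C_d$, depending only on $d$, with the following property. Under (C1), for large $n$ there is a probability distribution $Q_n$ on $\mathbb R^d$, depending on the data only through $s$, such that*
$$\sup_{a\ne0,\ \psi}\big|Q_n\{a\cdot\theta\le\psi\}-H_a(\psi)\big|\le(C_d\gamma+o(1))\,\omega_n .$$
*Under (C2), $Q_n$ can also be taken exact at a level at most $(C_d\gamma+o(1))\,\omega_n$.*

*In both cases $Q_n$ is equivariant under linear reparameterizations, and hence order invariant. Its total variation distance from $\mathrm N(\hat\theta,V(\hat\theta)^{-1}/n)$ is $O(n^{-1/2}(\log n)^{d/2})$, and $Q_n(\Theta)=1-O(n^{-1})$.*

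Theorems 1 and 2, Proposition 2 and the strong consistency of $\hat\theta$ give the exact rate.

**Corollary 1.** *Consider a regular non-normal NEF on $\mathbb R^d$, $d\ge2$, satisfying (C1). For Lebesgue almost every $\theta$, with $P_\theta$-probability one,*
$$0<\frac{\gamma(\theta)}6\le\liminf\sqrt{n\log n}\,D_n\le\limsup\sqrt{n\log n}\,D_n\le C_d\gamma(\theta).$$
*Under (C2) the same holds for $\alpha_n$, with $\gamma(\theta)/2$ in place of $\gamma(\theta)/6$.*

Under (C2), the confidence limits read from $Q_n$ coincide with the optimal ones outside the extreme tails. Their coverage error is therefore exponentially small, simultaneously for all linear parameters.

**Corollary 2.** *Assume (C2), let $\theta$ be interior to $K$, and let $C>C_d\max_K\gamma$. Define $Q_n$ arbitrarily when $\hat\theta\notin K$. There is $c>0$ such that, uniformly in $a\ne0$ and $C\omega_n\le\beta\le1-C\omega_n$,*
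$$\Pr\nolimits_\theta\big(Q_n\{\theta':a\cdot\theta'\le a\cdot\theta\}\le\beta\big)=\beta+O(e^{-cn}).$$

The tails of $Q_n$ are much heavier than those of the FDs which it reproduces. Some excess of this kind is unavoidable.

**Proposition 4.** *Assume (C1) and $\gamma\ge\gamma_0>0$ on $K$. Fix $C>0$ and put $c=\min\{1/4,\gamma_0/(4C)\}$. If $Q$ is exact at level $C\omega_n$, there are $a$ and $\psi$ such that*
$$Q\{a\cdot\theta\le\psi\}\ge(\gamma_0/4-o(1))\,\omega_n,\qquad H_a(\psi)=O(n^{-1/2-c}).$$

Some remarks on the scope of these results follow.

i) Conditioning $Q_n$ on $\Theta$ changes all probabilities by $O(n^{-1})$. Thus the bounds on $D_n$ also hold for distributions carried by $\Theta$. The statement on exactness is proved for distributions on $\mathbb R^d$.

ii) The bounds determine the rate and the linear dependence on $\gamma$, but not the best constant. They are asymptotic, and we make no claim for small samples.

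iii) Lattice families are not covered, since for them the FD is not an exact CD.

## Appendix

Constants $C$ and $c$ may change from line to line and may depend on the family and on $K$. Constants $C_d,c_1,c_2,c_3$ depend only on $d$.

*Proof of Proposition 1.* Let $N=0$ under (C1), and let $N$ be any fixed nonnegative integer under (C2). Let $K'\subset\Theta$ be a compact neighbourhood of $K$. We first show that, for some $m$,
$$\sup_{\theta\in K'}\int(1+|\xi|)^N|\varphi_\theta(\xi)|^m\,d\xi<\infty.\tag{A.1}$$
Choose $\lambda\in(1,2]$ with $\theta^0+\lambda(K'-\theta^0)\subset\Theta$. Under (C1), the exponential tilts of the bounded density to the points of $K'$ are bounded in $L^\lambda$, and (A.1) follows from the Hausdorff–Young inequality.

Under (C2), put $v=\lambda(\theta-\theta^0)$ and consider $e^{\zeta^2}E_{\theta^0}e^{(\zeta v+i\xi)\cdot X_1}$ on the strip $0\le\operatorname{Re}\zeta\le1$. It is uniformly bounded, and on $\operatorname{Re}\zeta=0$ its modulus is at most $C(1+|\xi|)^{-\delta}$. The three lines theorem at $\zeta=1/\lambda$ gives $|\varphi_\theta(\xi)|\le C(1+|\xi|)^{-\delta(1-1/\lambda)}$, and (A.1) follows.

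For each $c>0$ and each $\theta$, the Riemann–Lebesgue lemma gives $\sup_{|\xi|\ge c}|\varphi_\theta(\xi)|<1$. This is uniform on $K'$, because $\theta\mapsto P_\theta$ is continuous in total variation.

Let $p$ be the continuous density of $Y=\varepsilon L(S-s)$ under $\hat\theta$, and put
$$T(y)=\kappa(y)/6-\tau\cdot y/2,\qquad \tilde p=\phi_d(1+\varepsilon T).$$
The Laplace transforms of $p$ and $\tilde p$ are $\Lambda(w)=E_{\hat\theta}e^{w\cdot Y}$ and $\tilde\Lambda(w)=e^{w\cdot w/2}(1+\varepsilon\kappa(w)/6)$. Let $w=z+i\xi$ with $|z|\le1+\log n$.

For $|\xi|\le c\sqrt n$ with $c$ small, Taylor's formula gives
$$\log\Lambda(w)-w\cdot w/2=\varepsilon\kappa(w)/6+O(\varepsilon^2|w|^4).$$
The modulus of this quantity is at most $C\varepsilon|w|^3\le1+|\xi|^2/4$. Therefore
$$|\Lambda(w)-\tilde\Lambda(w)|\le C\varepsilon^2(1+|w|)^6e^{|z|^2/2-|\xi|^2/4}.$$
For $|\xi|>c\sqrt n$, use $|\Lambda(w)|=\Lambda(z)|\varphi_{\theta'}(\varepsilon L^T\xi)|^n$, where $\theta'=\hat\theta+\varepsilon L^Tz\in K'$ and $\Lambda(z)\le e^{1+|z|^2/2}$. By (A.1) and the uniform bound on $|\varphi_{\theta'}|$, the integral of $(1+|w|)^N|\Lambda|$ over this region is $e^{|z|^2/2}$ times an exponentially small quantity. The same is true for $\tilde\Lambda$. Thus
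$$\int(1+|w|)^N|\Lambda(w)-\tilde\Lambda(w)|\,d\xi\le O^*(n^{-1})\,e^{|z|^2/2}.$$

Fourier inversion now gives $|\partial^\beta(p-\tilde p)(y)|\le O^*(n^{-1})e^{|z|^2/2-z\cdot y}$ for $|\beta|\le N$. Replacing $z$ by $z+v$, where $v$ is a unit vector in the direction of $y-z$, we obtain
$$e^{z\cdot y-|z|^2/2}\,|\partial^\beta(p-\tilde p)(y)|\le O^*(n^{-1})\,e^{-|y-z|},\qquad y\in\mathbb R^d,\ |z|\le\log n.\tag{A.2}$$

In the standardized coordinates, (1) reads $H=I_+/(I_++I_-)$, where
$$I_\pm(u,t)=(2\pi)^{(d-1)/2}\int_{\pm r>0}e^{tr-t^2/2}p(ru)\,dr .$$
By (A.2) with $z=tu$ and $y=ru$,
$$I_\pm=\int_{\pm r>0}\phi(r-t)\,(1+\varepsilon T(ru))\,dr+O^*(n^{-1}).$$
A derivative in $t$ introduces a polynomial factor in $r-t$. A derivative in $u$ introduces a factor $r$ and a derivative of $p-\tilde p$. Hence the remainder has continuous derivatives up to order $N$, all of them $O^*(n^{-1})$. Expanding the ratio gives
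$$H=\Phi(t)+\varepsilon\operatorname{Cov}\big(1\{r>0\},T(ru)\big)+O^*(n^{-1}),\qquad r\sim\mathrm N(t,1),$$
with the same bound on the derivatives of the remainder. The covariances of $1\{r>0\}$ with $r$, $r^2$ and $r^3$ are respectively
$$\phi(t),\qquad t\phi(t),\qquad(t^2+2)\phi(t),\tag{A.3}$$
and (2) follows. ⋄

*Proof of Proposition 2.* Write
$$\kappa(x)=\kappa^0(x)+\frac{3}{d+2}|x|^2\,\tau\cdot x.\tag{A.4}$$
The Laplacian of $\kappa$ is $6\tau\cdot x$, so $\kappa^0$ is a harmonic cubic form. The last term of (A.4) does not contribute to (3).

If (3) vanishes for a cubic form, its third harmonic vanishes on every great circle. The form divided by $|x|^2$ is then linear on every plane through the origin, hence linear, and so its harmonic part is zero. Thus (3) is a norm on the finite-dimensional space of harmonic cubic forms, and
$$\text{the coefficients of }\kappa^0\text{ are bounded by }C_d\gamma.\tag{A.5}$$

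Let $w=(\det V)^{-1/(d+2)}$, and denote partial derivatives by subscripts. In the original coordinates, $\kappa^0=0$ reads
$$wM_{ijk}+w_iM_{jk}+w_jM_{ik}+w_kM_{ij}=0.\tag{A.6}$$
Suppose that $\gamma=0$ on a set of positive measure. By analyticity, (A.6) holds throughout $\Theta$. Differentiate it with respect to $\theta_l$ and subtract the same equation with $k$ and $l$ exchanged:
$$w_{il}M_{jk}+w_{jl}M_{ik}=w_{ik}M_{jl}+w_{jk}M_{il}.$$
Contracting $j,k$ with $V^{-1}$ gives $w_{il}=bM_{il}$ for a scalar function $b$. The symmetry of third derivatives gives $b_kM_{il}=b_lM_{ik}$. Contracting $i,l$ yields $(d-1)b_k=0$, so $b$ is constant.

Now restrict $M$ and $w$ to a line $x\mapsto\theta+xv$, on the open interval $I\ni0$ where it lies in $\Theta$. Equation (A.6) becomes $wM'''+3w'M''=0$. Thus $w^3M''$ is a positive constant, and
$$(w^2)'''=2b(wM'''+3w'M'')=0.$$
Hence $M''=cq^{-3/2}$, where $c>0$ and $q=w^2$ is a polynomial of degree at most two, positive on $I$. We show that $q$ is constant. Suppose it is not.

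If $I=\mathbb R$, then $e^M$ is entire and $M''$ is meromorphic. From $(M'')^2q^3=c^2$, every complex zero of $q$ has even multiplicity. So $q$ has a real double zero, contrary to its positivity.

If $I$ has a finite endpoint $x_0$, regularity and Fatou's lemma give $M(x)\to\infty$ as $x\to x_0$. This forces a double zero of $q$ at $x_0$, since otherwise a second primitive of $q^{-3/2}$ stays bounded. Then $M(x)$ equals $c'/|x-x_0|$ plus an affine function, with $c'>0$. By analytic continuation, $|\varphi_\theta(yv)|\ge e^{-c'/|x_0|}$ for all real $y$. This contradicts (C1).

Therefore $w$ is constant on every line. By (A.6), $M$ is quadratic and the family is normal. ⋄

*Proof of Theorem 1.* Since $\kappa$ is odd, there are unit vectors with $u_1+u_2+u_3=0$ and $\sum_j\kappa(u_j)=-3\gamma$. Put $H_j=H(u_j,\cdot)$. By (2),
$$\sum_jH_j(t)=3\Phi(t)-\frac{\gamma\varepsilon}2(t^2+2)\phi(t)+O^*(n^{-1}),\qquad|t|\le\log n.\tag{A.7}$$

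Let $F_j$ be the distribution function of $u_j\cdot z$ under an arbitrary $Q$. Put $R=\sqrt{\log n}$ and
$$\ell(x)=\min\{R,\max\{x,-2R\}\}=R-\int_{-2R}^R1\{x\le t\}\,dt.$$
Test functions of this shape appear in the dual bounds of Embrechts and Puccetti (2006). If $x_1+x_2+x_3=0$, then $\sum_j\ell(x_j)\le0$. Indeed, if some $x_j\le-2R$ the sum is at most $-2R+R+R$, and otherwise $\ell(x_j)\le x_j$ for all $j$. Taking expectations under $Q$,
$$\sum_j\int_{-2R}^RF_j\,dt\ge3R.$$

On the other hand,
$$\int_{-2R}^R\Phi\,dt\le R+\phi(R)/R^2=R+o(\varepsilon),\qquad \int_{-2R}^R(t^2+2)\phi\,dt\to3.$$
Integrating (A.7) therefore gives
$$\sum_j\int_{-2R}^R(F_j-H_j)\,dt\ge\Big(\frac{3\gamma}2-o(1)\Big)\varepsilon,\tag{A.8}$$
where $o(1)$ does not depend on $Q$. The left side is at most $9R\max_j\sup_t|F_j-H_j|$, which proves the bound on $D_n$.

Suppose now that $Q$ is exact at level $\alpha$ for these three parameters. We may assume $\alpha\le\varepsilon$, since otherwise there is nothing to prove. We have $\Phi(1-R)/\varepsilon\to\infty$ and $H_j=\Phi+O(\varepsilon)$, so $F_j=H_j$ on $[1-R,R-1]$.

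Elsewhere on $[-2R,R]$ we have $F_j-H_j\le\alpha$. This is clear if $H_j(t)\ge\alpha$. If $H_j(t)<\alpha$, continuity gives $t'>t$ with $H_j(t')=\alpha$, and then $F_j(t)\le F_j(t')=\alpha$. Hence the left side of (A.8) is at most $3\alpha(R+2)$, which proves the bound on $\alpha_n$. ⋄

*Proof of Proposition 3.* Since $\int\phi_dP_n=0$, expansion in Hermite polynomials shows that
$$\int_{u\cdot z\le t}\phi_dP_n\,dz=\phi(t)\pi_u(t),$$
with $\pi_u$ a polynomial of degree less than $k$. Moreover, $\int\phi\,\pi_u\,dt=-\int(u\cdot z)\phi_dP_n\,dz$ is linear in $u$.

Let $F_j$ be the marginal distribution functions of $h_n$ in the directions used in (A.7). On $J$,
$$\sum_j(F_j-H_j)=\varepsilon\phi\,\pi+o(\varepsilon),\qquad \pi(t)=\sum_j\pi_{u_j}(t)+\frac\gamma2(t^2+2).$$
Here $\pi$ has degree at most $\max\{k,2\}$ and $\int\phi\,\pi=3\gamma/2$. All norms on such polynomials are equivalent, so $\sup_J|\phi\pi|\ge c(k,J)\gamma$. This proves the first claim.

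For the second, we may assume after a linear change of coordinates that the ordering is $(\theta_d,\dots,\theta_1)$. Take $L$ lower triangular with positive diagonal, and let $E_j=\{y:y_1=\dots=y_{j-1}=0\}$. The step-by-step FD of $z$ has density $\prod_j\partial G_j/\partial z_j$, where
$$G_j(z)=\int_{E_j\cap\{y_j>0\}}e^{z\cdot y}p(y)\,dy\Big/\int_{E_j}e^{z\cdot y}p(y)\,dy$$
depends only on $z_j,\dots,z_d$.

Apply (A.2) at $(0,\dots,0,z_j,\dots,z_d)$ and use (A.3). As in the proof of Proposition 1, for $|z|\le\log n$,
$$G_j=\Phi(z_j)+\varepsilon\phi(z_j)\pi_j(z)+O^*(n^{-1}),$$
where $\pi_j$ has degree at most two and bounded coefficients. This expansion may be differentiated in $z_j$, since doing so involves no derivative of $p$.

On this ball the product of the derivatives is $\phi_d(1+\varepsilon P_n)+O^*(n^{-1})$, where $\phi_dP_n=\sum_j\partial(\phi_d\pi_j)/\partial z_j$ has integral zero over $\mathbb R^d$. The ball thus carries mass $1+O^*(n^{-1})$. The total mass is at most one, so (4) follows. ⋄

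The proof of Theorem 2 uses two lemmas. The first is a quantitative form of Radon inversion without moment conditions, compare Solmon (1987).

Let $N=2d+4$. For a function $G(u,t)$ of a unit vector and a real number, let $\|G\|$ be the supremum of $(1+|t|)^N|\partial G|$ over $|x|=1$, $t\in\mathbb R$, and all derivatives $\partial$ of order at most $N$ of $(x,t)\mapsto G(x/|x|,t)$.

**Lemma 1.** *Let $G$ be of class $C^N$, with $\|G\|<\infty$ and $G(-u,-t)=-G(u,t)$. There is a unique continuous integrable real function $g$ with*
$$\int_{u\cdot z\le t}g\,dz=G(u,t)\quad\text{for all }u,t.$$
*It satisfies $\int g=0$ and $|g(z)|\le C_d\|G\|(1+|z|)^{-d-1}$.*

*Proof.* Assume $\|G\|=1$. Put $\hat G(u,\lambda)=\int e^{i\lambda t}G(u,t)\,dt$ and
$$\Psi(\xi)=-i|\xi|\,\hat G(\xi/|\xi|,|\xi|),\qquad\Psi(0)=0.$$
By the symmetry of $G$,
$$\Psi(\lambda u)=\int e^{i\lambda t}\,\partial_tG(u,t)\,dt\quad\text{for all real }\lambda.\tag{A.9}$$
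In particular $\Psi(-\xi)=\overline{\Psi(\xi)}$.

Integrating by parts $d+2$ times, we see that the derivatives of $\hat G$ of order at most $d+2$ are bounded by $C_d(1+|\lambda|)^{-d-2}$. Thus, for $|\beta|\le d+2$,
$$|\partial^\beta\Psi(\xi)|\le C_d|\xi|^{1-|\beta|}\quad(0<|\xi|\le2),\qquad|\partial^\beta\Psi(\xi)|\le C_d|\xi|^{-d-1}\quad(|\xi|\ge1).$$

Let $g(z)=(2\pi)^{-d}\int e^{-i\xi\cdot z}\Psi(\xi)\,d\xi$. Use a smooth dyadic partition of unity to split $\Psi$ into one piece supported in $\{|\xi|\ge1\}$ and pieces supported in $\{2^{-j-1}\le|\xi|\le2^{-j+1}\}$, $j\ge0$. Estimating each piece directly and after $d+2$ integrations by parts gives
$$|g(z)|\le C_d(1+|z|)^{-d-2}+C_d\sum_{j\ge0}2^{-j(d+1)}(1+2^{-j}|z|)^{-d-2}\le C_d(1+|z|)^{-d-1}.$$
So $g$ is integrable, with Fourier transform $\Psi$ and integral $\Psi(0)=0$. By (A.9), its marginal density in direction $u$ is $\partial_tG(u,\cdot)$. Uniqueness follows because the marginals determine the Fourier transform. ⋄

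**Lemma 2.** *For each $R\ge2$ there is an integrable radial function $k_R$ on $\mathbb R^d$ such that:*

*(a) $|k_R|\le c_2$, with $c_2$ independent of $R$;*

*(b) $k_R(z)=|z|^{-d-1}$ for $|z|^2\ge R^2+2$;*

*(c) $\int k_R=0$, and $\int_{u\cdot z\le t}k_R\,dz=0$ for $|u|=1$, $|t|\le R$.*

*Proof.* First let $d=2l+1\ge3$. Fix a smooth $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put
$$m(\sigma)=\frac{\chi(\sigma-R^2/2)}{\sigma}-2\chi'(\sigma-R^2/2),\qquad k(z)=(-2\pi)^{-l}\,m^{(l)}(|z|^2/2).$$
The function $k$ vanishes for $|z|\le R$ and is bounded uniformly in $R$. For $|z|^2\ge R^2+2$ it is a fixed positive multiple of $|z|^{-d-1}$.

Apply the identity $\int_{\mathbb R^2}f(\sigma+|y|^2/2)\,dy=2\pi\int_\sigma^\infty f$ a total of $l$ times. It shows that every one-dimensional marginal of $k$ has density
$$m(t^2/2)=\frac{d}{dt}\left[-\frac2t\,\chi\Big(\frac{t^2-R^2}2\Big)\right].$$
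The bracket vanishes on $[-R,R]$ and at $\pm\infty$, which gives (c). Multiplying by a constant gives (b).

For even $d$, take the function just constructed in dimension $d+1$ and integrate out its last coordinate. This preserves (c), and preserves (b) up to a positive constant. For (a), note that a line meets the shell $\{R^2\le|z|^2\le R^2+2\}$ of $\mathbb R^{d+1}$ in a set of length at most $2\sqrt2$. Outside this shell the integrand is at most $\min\{1,|z_{d+1}|^{-d-2}\}$. ⋄

*Proof of Theorem 2.* Put
$$P(z)=-T(z)+\frac{d-1}{2(d+2)}\,\tau\cdot z.$$
The integrals of $\phi_dT$ and $\phi_d\,(\tau\cdot z)$ over $\{u\cdot z\le t\}$ are $-\kappa(u)(t^2-1)\phi(t)/6$ and $-(\tau\cdot u)\phi(t)$. By (A.4), expansion (2) can therefore be written as
$$H(u,t)=\int_{u\cdot z\le t}\phi_d(1+\varepsilon P)\,dz+\frac\varepsilon2\kappa^0(u)\phi(t)+\rho(u,t).\tag{A.10}$$

Fix an even smooth function $\chi_0$, equal to 1 on $[-1/2,1/2]$ and supported in $(-1,1)$. Under (C2), set
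$$G(u,t)=\frac\varepsilon2\kappa^0(u)\phi(t)+\chi_0(t/\log n)\,\rho(u,t).$$
If only (C1) is assumed, omit the second term. Since $H(-u,-t)=1-H(u,t)$, the function $G$ has the symmetry required by Lemma 1. By (A.5) and Proposition 1, $\|G\|\le C_d\gamma\varepsilon+O^*(n^{-1})$. So the function $g$ of Lemma 1 satisfies
$$|g(z)|\le\big(c_1\gamma\varepsilon+O^*(n^{-1})\big)(1+|z|)^{-d-1}.$$

Put $\eta=c_1\gamma\varepsilon+n^{-2/3}$. Because $1+\varepsilon P\ge\frac12-\frac12\varepsilon^2P^2$, for large $n$ we have
$$\phi_d(1+\varepsilon P)+g\ge\tfrac12\phi_d-\eta(1+|z|)^{-d-1}\quad\text{on }\mathbb R^d.\tag{A.11}$$
Define $R$ by
$$\tfrac12(2\pi)^{-d/2}e^{-1-R^2/2}=(1+c_2)\eta.$$
Then $\phi(R)=c_3\eta$ and $\log n-O(1)\le R^2\le\frac43\log n+O(1)$. In particular $2\le R\le\frac12\log n$ for large $n$. Finally, let
$$q=\phi_d(1+\varepsilon P)+g+\eta k_R.$$

We check that $q$ is a probability density. Its integral is one. For $|z|^2\le R^2+2$, (A.11) and Lemma 2(a) give $q\ge\frac12\phi_d-(1+c_2)\eta\ge0$. For $|z|^2\ge R^2+2$, (A.11) and Lemma 2(b) give $q\ge\frac12\phi_d$. Let $Q_n$ be the distribution of $\theta$ under which $z$ has density $q$, and put $F(u,t)=\int_{u\cdot z\le t}q\,dz$.

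By (A.10) and Lemma 2(c), for $|t|\le R$ we have $F=H$ under (C2), and $F=H+O^*(n^{-1})$ under (C1). By (2),
$$b_n:=\sup_uH(u,-R)\le\frac{\phi(R)}R+C\varepsilon R^2\phi(R)+O^*(n^{-1})\le(c_1c_3\gamma+o(1))\,\omega_n,$$
and by symmetry $1-H(u,R)\le b_n$. Both $F$ and $H$ are nondecreasing in $t$ with values in $[0,1]$. Hence $|F-H|\le b_n+O^*(n^{-1})$ everywhere.

If $\alpha>b_n$, the inequalities $\alpha\le H(u,t)\le1-\alpha$ force $|t|<R$. So under (C2), $Q_n$ is exact at every level $\alpha>b_n$. This proves the first two claims.

A linear reparameterization, or a different choice of $L$, acts on $z$ and $u$ by an orthogonal map. The functions $P$, $G$ and $g$ transform accordingly, $\eta$ and $R$ are unchanged, and $k_R$ is radial. Thus $Q_n$ is equivariant.

Finally, the bounds above give $\int|q-\phi_d|=O(\varepsilon+\eta R^d)$. The complement of $\Theta$ is contained in $\{|z|\ge c\sqrt n\}$, which has mass $O(\eta/\sqrt n)=O(n^{-1})$. ⋄

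*Proof of Corollary 2.* Suppose $\hat\theta\in K$ and $n$ is large, so that $b_n<\beta<1-b_n$. Then $F(u,t)\le\beta$ if and only if $H(u,t)\le\beta$. Indeed, the two functions agree for $|t|\le R$, both are below $\beta$ for $t<-R$, and both exceed $\beta$ for $t>R$.

Since $H_a(a\cdot\theta)$ is uniform under $P_\theta$, the coverage error is at most $\Pr_\theta(\hat\theta\notin K)$. This is $O(e^{-cn})$ by Chernoff's inequality for $S/n$. ⋄

*Proof of Proposition 4.* Use the notation of the proof of Theorem 1, with $R=\sqrt{\log n}$ and $\alpha=C\varepsilon/R$. As shown there, $F_j-H_j$ vanishes on $[1-R,R-1]$ and is at most $\alpha$ on $[-2R,R]$. Thus the interval $[-(1+c)R,R]$ contributes at most
$$3\alpha(cR+2)\le(3\gamma_0/4+o(1))\varepsilon$$
to the left side of (A.8). The interval $[-2R,-(1+c)R]$ contributes at most $3R\max_jF_j(-(1+c)R)$. Hence $F_j(-(1+c)R)\ge(\gamma_0/4-o(1))\omega_n$ for some $j$. By (2) and $c\le1/4$, we have $H_j(-(1+c)R)=O(n^{-1/2-c})$. ⋄
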